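\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\de}{\delta}
\newcommand{\om}{\omega}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\loc}{{\rm loc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{prop}[theo]{{\sc Proposition}}
\newtheorem{lem}[theo]{{\sc Lemma}}

\title[Density of the Painlev\'e II Hierarchy]
{Density of the Painlev\'e II Hierarchy and Double Scaling Limits at a Zero of Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the Hastings--McLeod solutions of the Painlev\'e II hierarchy, with the order and all the coefficients free, approximate every smooth function on compact intervals, and that translates of the associated point processes approximate every local limit of unitary ensembles. As a consequence, for a generic smooth one-cut potential whose equilibrium density has an interior zero of infinite order, every continuous function is a subsequential double scaling limit of the recurrence coefficients.
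\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of an $n\times n$ Hermitian matrix from the unitary ensemble with potential $NV$ have the joint density
\begin{equation}\label{ens}
{\rm const}\prod_{j<k}(\lambda_j-\lambda_k)^2\prod_{j=1}^n w(\lambda_j),\qquad w=e^{-NV}.
\end{equation}
They form a determinantal process, whose kernel is the weighted Christoffel--Darboux kernel of the orthonormal polynomials $p_n$ for $w$. We write the recurrence relation as
\[
xp_n=\gamma_{n+1}p_{n+1}+\beta_np_n+\gamma_np_{n-1}.
\]
It is convenient to start from the equilibrium density. For a smooth function $h$ on $\R$, normalized so that $\int_{-2}^2\rho=1$, put
\begin{equation}\label{hV}
\rho(x)=\frac{h(x)}{2\pi}\sqrt{4-x^2},\qquad
V'(x)=xh(x)-\frac1\pi\int_{-2}^2\frac{h(x)-h(s)}{x-s}\sqrt{4-s^2}\,ds,\qquad V(0)=0.
\end{equation}
Then $V'(x)-2\,{\rm p.v.}\!\int\rho(s)(x-s)^{-1}ds$ vanishes on $[-2,2]$ and equals ${\rm sgn}(x)h(x)\sqrt{x^2-4}$ elsewhere. So if $h\ge0$, and $h$ is bounded away from zero near infinity, $\rho$ is the equilibrium density of $V$. Throughout we fix a point
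\[
c=2\cos\pi\eps,\qquad 0<\eps<1,\qquad\text{and put}\quad s_1=\sin\pi\eps .
\]

Bleher and Eynard \cite{BE} studied the case in which $h$ has a zero of order $2m$ at $c$. Their ansatz for the double scaling limit, with $\de$ of order $N^{-1/(2m+1)}$ and $n_0=N$, is
\begin{equation}\label{ansatz}
\begin{aligned}
\gamma_n&=1+\de\,u(t)\cos(2n\pi\eps+\om)+o(\de),\\
\beta_n&=2\de\,u(t)\cos((2n+1)\pi\eps+\om)+o(\de),
\end{aligned}
\qquad t=\frac{\de\,(n-n_0)}{s_1}.
\end{equation}
(The need for an $N$-dependent phase $\om$ was noted in \cite{CKV}.) It led them to the Painlev\'e II hierarchy
\begin{equation}\label{hier}
\sum_{k=1}^m t_kR_k(u)+tu=0,
\end{equation}
where $t_1,\dots,t_m$ are free constants and
\begin{equation}\label{rec}
R_0=u,\qquad R_{k+1}=uf_k-\tfrac14\,\partial_t^2R_k,\qquad \partial_tf_k=u\,\partial_tR_k,\qquad f_k(0)=0 .
\end{equation}
See \cite{PeS} for the earlier symmetric case on the circle. For $m=1$ the double scaling limit was proved in \cite{BI}, \cite{CK}, \cite{CKV}. For $m>1$ it was studied further in \cite{MC}. The higher analogues of the Hastings--McLeod solution were constructed for all real $t_1,\dots,t_{m-1}$ by Cafasso, Claeys and Girotti \cite{CCG}, following \cite{LMS}.

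Each of these results holds for a fixed $m$. We ask what survives when $m$ is unbounded or infinite. In the first three statements below, $m$ and $t_1,\dots,t_m$ are free, subject only to $t_m>0$.

{\it Solutions.} The Hastings--McLeod solutions of \eqref{hier} are dense in $C^\infty(\R)$, for locally uniform convergence of all derivatives (Theorem \ref{Tu}). Thus on a bounded interval they have no sign condition, monotonicity property, a priori bound or nontrivial differential equation in common.

{\it Distributions.} Each solution defines a higher order Tracy--Widom distribution function $\exp(-\int_t^\infty(s-t)u^2(s)\,ds)$; see \cite{LMS}, \cite{CCG}, \cite{BBW}. A distribution function is a weak limit of these if and only if it is log-concave (Theorem \ref{TF}).

{\it Correlations.} Each solution also defines determinantal processes, which describe the eigenvalues near $c$. Their translates have the same closure as the set of all ensembles \eqref{ens}, with arbitrary $n$ and $w$ (Theorem \ref{TX}). In particular they approximate the Airy, Bessel and Painlev\'e I hierarchy processes. Up to closure, no other singularity of a unitary ensemble produces anything new.

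{\it Case $m=\infty$.} There is one fixed $C^\infty$ potential, regular except for a zero of $h$ of infinite order at $c$, such that \eqref{ansatz} holds along a subsequence, with $n_0/N\to1$, for {\it every} continuous function $u$. The same potential exhibits, along subsequences, every local limit of unitary ensembles. These properties are generic in the sense of Baire among potentials with such a zero (Theorem \ref{Tflat}). The potentials are necessarily not analytic. They show that the description in \cite{BE} has no extension to zeros of infinite order.

The closest results known to us concern the Christoffel--Darboux kernel of a fixed measure. Its regularly varying scaling limits are characterized in \cite{ELW}, and limit cycles for fractal measures are found in \cite{EKLY}. We know of no earlier density theorem for the hierarchy.

The proofs rest on the following picture. A Hastings--McLeod solution is the potential of a Dirac operator with reflection coefficient $e^{i\theta}$, where $\theta$ is a polynomial. Any compactly supported potential becomes totally reflecting when a wall is put far to its left. We then replace the phase of the reflection by a polynomial, with enough control at infinity that the potential hardly changes. The passage to random matrices uses the double scaling limit for finite $m$, which we prove in the Appendix by the method of \cite{DKMVZ}, \cite{CK}, \cite{CKV}.

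\section{Hastings--McLeod Solutions of the Hierarchy}

This section collects known constructions, cf. \cite{FT}, \cite{CCG}, in the normalization \eqref{rec}.

\subsection{Marchenko Equations}

Let $\cA$ be the Fr\'echet space of real smooth functions on $\R$ with finite seminorms
\begin{equation}\label{semi}
\sup_{x\ge x_0}(1+|x|)^{k+7/4}|A^{(k)}(x)|,\qquad x_0\in\R,\quad k\ge0 .
\end{equation}
For $A\in\cA$ put $a(x)=A(x+2t)$, and let $H=H_t$ be the self-adjoint Hilbert--Schmidt operator on $L^2(0,\infty)$ with kernel $A(x+x'+2t)$. We call $A$ {\it contractive} if $\|H_t\|<1$ for all $t$. In that case the equations
\begin{equation}\label{mar}
P=a+HQ,\qquad Q=HP
\end{equation}
have a unique solution, and we set
\begin{equation}\label{uF}
u(t)=2P(0),\qquad F(t)=\det(1-H_t^2),\qquad \wh P(y)=\int_0^\infty P(x)e^{ixy}dx,
\end{equation}
with $\wh Q$ defined in the same way.

\begin{lem}\label{Lcont}
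Let $A_j\to A$ in $\cA$, all these functions being contractive. Then $u_j\to u$ and $F_j\to F$ in $C^\infty_\loc(\R)$. At $t=0$, $\wh P_j\to\wh P$ and $\wh Q_j\to\wh Q$ in $C^1_\loc(\R\setminus0)$. The last assertion needs only that the functions be defined on $[0,\infty)$, converge in the seminorms with $x_0=0$, and have $\|H_0\|<1$.
\end{lem}

\begin{proof}
The operators $H_t$ and the vectors $a$ converge with all their $t$-derivatives, locally uniformly in $t$, in the Hilbert--Schmidt and $L^2$ norms. Hence so do $P=(1-H^2)^{-1}a$, $Q$, $F$ and $u=2A(2t)+2\langle a,Q\rangle$. By the Cauchy--Schwarz inequality in \eqref{mar}, $(1+x)^{k+5/4}P^{(k)}(x)$ converges uniformly on $x\ge0$. So $P$ and $(xP)'$ converge in $L^1$, and it remains to use $y\wh P'=-\wh{(xP)'}$. The same applies to $Q$.
\end{proof}

By the {\it transform} of a bounded function $r$ we mean the distribution $\frac1{2\pi}\int r(y)e^{ixy}dy$. It is real if $r(-y)=\ov{r(y)}$. If $A$ is the transform of $r$, then $H_t$ is the compression to $L^2(0,\infty)$ of a reflection followed by the Fourier multiplier $r(y)e^{2ity}$. Hence $\|H_t\|\le\sup|r|$. For a real odd function $\theta$ we denote the transform of $e^{i\theta}$ by $A_\theta$. Whenever \eqref{mar} is solvable for $A_\theta$, we put $\Theta(y)=\theta(y)+2ty$ and, for real arguments,
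\begin{equation}\label{kernel}
\Phi=e^{i\Theta/2}(1+\wh Q)-e^{-i\Theta/2}\,\ov{\wh P},\qquad
K_{\theta,t}(y_1,y_2)=\frac{\Im\big[\Phi(y_1)\ov{\Phi(y_2)}\big]}{\pi(y_1-y_2)} .
\end{equation}
Adding $2\tau y$ to $\theta$ has the same effect on all these objects as adding $\tau$ to $t$.

\subsection{Differential System}

A {\it polynomial phase} is a real polynomial
\begin{equation}\label{phase}
\theta(y)=2\sum_{k=1}^m\frac{t_k\,y^{2k+1}}{2k+1},\qquad m\ge1,\quad t_m>0 .
\end{equation}

\begin{lem}\label{LHM}
For a polynomial phase, $A_\theta$ belongs to $\cA$ and is contractive. The corresponding function $u=u_\theta$ solves \eqref{hier}, and $(\log F_\theta)''=-u_\theta^2$.
\end{lem}

\begin{proof}
Let $\Gamma_\pm=\R\pm i$, oriented to the right. The integral for $A_\theta$ can be moved to $\Gamma_+$, where $|e^{i\theta}|\le Ce^{-c_0|y|^{2m}}$ with $c_0>0$. So $A_\theta$ is entire and is $O(e^{-\Re x})$ in horizontal strips. Suppose that $\|H_t\|=1$. Since $H_t$ is a compact compression of a unitary operator, there is a nonzero $f\in L^2(0,\infty)$ whose unitary image $\int_0^\infty A_\theta(x+x'+2t)f(x')dx'$ vanishes for $x<0$. But this image is entire, a contradiction.

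Define
\[
M(y)=I+\int_{\Gamma_+}\begin{pmatrix}-\wh P(s)&0\\1+\wh Q(s)&0\end{pmatrix}\frac{e^{i\Theta(s)}ds}{2\pi i(s-y)}
-\int_{\Gamma_-}\begin{pmatrix}0&1+\wh Q(-s)\\0&-\wh P(-s)\end{pmatrix}\frac{e^{-i\Theta(s)}ds}{2\pi i(s-y)} .
\]
Replace $s$ by $-s$ in the second integral, and use $(s\mp y)^{-1}=-i\int_0^\infty e^{ix(s\mp y)}dx$. Then \eqref{mar} gives
\begin{equation}\label{Mstrip}
M(y)=\begin{pmatrix}1+\wh Q(-y)&-\wh P(y)\\-\wh P(-y)&1+\wh Q(y)\end{pmatrix},\qquad|\Im y|<1 .
\end{equation}
Therefore, with $E_{jk}$ the matrix units,
\begin{equation}\label{Mjump}
M_+=M_-(I+e^{i\Theta}E_{21})\ \text{ on }\Gamma_+,\qquad M_+=M_-(I-e^{-i\Theta}E_{12})\ \text{ on }\Gamma_- .
\end{equation}
The densities of the Cauchy integrals are Schwartz functions. Hence $M$ is bounded, $\det M=1$, and there is a differentiable expansion $M\sim I+\sum M_ky^{-k}$ whose coefficients tend to $0$ as $t\to+\infty$. By \eqref{Mstrip},
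\begin{equation}\label{M1}
M_1=-iQ(0)\sigma_3-\frac{iu}2E_{12}+\frac{iu}2E_{21},
\end{equation}
where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices.

The jumps of $\Psi=Me^{-i\Theta\sigma_3/2}$ are constant. By Liouville's theorem, $\Psi_y\Psi^{-1}$ is a polynomial in $y$ and
\begin{equation}\label{dirac}
\Psi_t=(-iy\sigma_3+u\sigma_1)\Psi .
\end{equation}
Write the formal series $M\sigma_3M^{-1}$ as $C\sigma_3+iyB\sigma_1-iD\sigma_2$. Then \eqref{dirac} gives
\[
B_t=2D,\qquad C_t=2uD,\qquad D_t=-2y^2B+2uC .
\]
So the coefficients of $y^{-2k-2}$ in $B$ and $C$ satisfy the recursion \eqref{rec}. They vanish at $t=+\infty$, as do $u$ and its derivatives, so they equal $R_k(u)$ and $f_k(u)$. Since $\Psi_y\Psi^{-1}=-\frac i2\Theta'M\sigma_3M^{-1}+O(y^{-2})$, the coefficient of $y^{-1}$ in $\Theta'yB$ is zero. This is \eqref{hier}.

Finally, $\partial_tH^2=-2a\otimes a$, so $(\log F)'=2\langle a,P\rangle=2Q(0)$. The $(1,1)$ entry of \eqref{dirac} at order $y^{-1}$ gives $\partial_tQ(0)=-u^2/2$.
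\end{proof}

Up to a dilation and a deformation of contours, \eqref{Mjump} is the Riemann--Hilbert problem of \cite{CCG} with $\varrho=1$. Thus $u_\theta$ and $F_\theta$ are the generalized Hastings--McLeod solution and Tracy--Widom distribution of that paper. The classical ones correspond to $m=1$, $t_1=4$. For real $y$ we have $\Psi\binom11=\binom{\ov\Phi}{\Phi}$. If $\Phi=e^{i\pi/4}(f-ig)$ with $f,g$ real, then \eqref{dirac} becomes the system $f_t=(y+u)g$, $g_t=(u-y)f$ of \cite{BE}, and the numerator in \eqref{kernel} becomes $f(y_1)g(y_2)-g(y_1)f(y_2)$.

\section{Density of the Hierarchy}

\subsection{Approximation of Phases}

We call $\theta$ {\it admissible} if
\[
\theta(y)=\eta y^3+\Lambda y+\varphi(y),\qquad\eta>0,\quad\Lambda\in\R,
\]
where $\varphi$ is real, odd and smooth, and $\varphi$ and each of its derivatives are bounded. Let $\cP_\ell$ be the set of polynomial phases with $\theta'\ge0$ on $\R$ and $\theta=O(y^{2\ell+1})$ at $0$.

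\begin{prop}\label{Papp}
Let $\theta$ be admissible and $\ell\ge1$. Then $A_\theta\in\cA$, and there are polynomial phases $\theta_j=O(y^{2\ell+1})$ such that
\begin{equation}\label{conv}
\theta_j\to\theta\ \text{ in }C^1_\loc(\R\setminus0),\qquad A_{\theta_j}\to A_\theta\ \text{ in }\cA .
\end{equation}
If $\theta'>0$ on $\R$, one can take $\theta_j\in\cP_\ell$.
\end{prop}

\begin{proof}
{\it Step 1. A convergence criterion.} Suppose that $\theta_j\to\theta$ in $C^\infty_\loc(\R)$ and that, with $Y$ and $C_k$ independent of $j$,
\begin{equation}\label{tame}
\theta_j'(y)\ge\eta y^2,\qquad|\theta_j^{(k)}(y)|\le C_k\theta_j'(y)\qquad(|y|\ge Y,\ k\ge2).
\end{equation}
We claim that the transforms lie in $\cA$ and converge there. Fix $x_0$, and enlarge $Y$ so that $\eta Y^2\ge2|x_0|+1$. For $x\ge x_0$ and $|y|\ge Y$, the function $\lambda=\theta_j'(y)+x$ satisfies
\[
\lambda\ge c_0(1+y^2+|x|),\qquad|\partial_y^k\lambda^{-1}|\le C_k'\lambda^{-1}.
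\]
Take $\chi\in C_0^\infty$ equal to $1$ on $[-Y,Y]$. The functions $\chi e^{i\theta_j}$ converge in the Schwartz space. In the $k$-th derivative of the transform of $(1-\chi)e^{i\theta_j}$, integrate by parts $p$ times. Each time the amplitude $b$ is replaced by $i\partial_y(b/\lambda)$. The final integrand is at most $C|y|^k(1+y^2+|x|)^{-p}$, and it converges locally uniformly in $(x,y)$. Since $p$ is arbitrary, the claim follows. A constant sequence shows that $A_\theta\in\cA$.

{\it Step 2. Taylor polynomials.} Suppose that $\theta=O(y^{2\ell+1})$ and that $|\varphi^{(k)}|\le C\sigma^k$ for all $k$, with $C,\sigma>0$. For odd $j>2\ell+1$, let $\theta_j$ be the Taylor polynomial of $\theta$ of degree $j-1$ plus $2C(\sigma y)^j/j!$. This is a polynomial phase, and it is $O(y^{2\ell+1})$. The odd function $e=\theta_j-\theta$ vanishes to order $j$ at $0$, and $C\sigma^j\le e^{(j)}\le3C\sigma^j$. Hence
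\[
C\sigma^j\frac{y^{j-k}}{(j-k)!}\le e^{(k)}(y)\le3C\sigma^j\frac{y^{j-k}}{(j-k)!},\qquad y\ge0,\quad0\le k\le j .
\]
In particular $\theta_j'\ge\theta'$. For $0\le\sigma y\le j/10$ the upper bound is at most $3C(10\sigma)^k(3/10)^j$, because $j^{j-k}/(j-k)!\le3^j$. For $\sigma y\ge j/10$ and $1\le k\le j$,
\[
e^{(k)}\le3(j/y)^{k-1}e'\le3(10\sigma)^{k-1}e' .
\]
For $k>j$ we have $\theta_j^{(k)}=0$. So $\theta_j\to\theta$ in $C^\infty_\loc$, \eqref{tame} holds, and Step 1 applies.

{\it Step 3. Smoothing.} Now suppose only that $\theta=O(y^{2\ell+1})$. Convolve $\varphi$ with $\sigma k_0(\sigma y)$, where $k_0$ is a real even Schwartz function of integral $1$ whose Fourier transform is supported in $[-1,1]$. As $\sigma\to\infty$, every derivative converges uniformly. Restore the derivatives of orders $1,3,\dots,2\ell-1$ at $0$ by adding a combination of $\sin y,\dots,\sin\ell y$. Its coefficients solve a Vandermonde system and tend to $0$. The resulting phases satisfy the hypotheses of Step 1. By Bernstein's inequality, each of them with $\sigma\ge\ell$ satisfies those of Step 2.

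A diagonal sequence now gives \eqref{conv}. Moreover $\theta_j\to\theta$ in $C^\infty_\loc(\R)$, and $\theta_j'>0$ outside a fixed interval. Also $\theta_j'/y^{2\ell}\to\theta'/y^{2\ell}$ locally uniformly. So if the latter function is everywhere positive, then $\theta_j\in\cP_\ell$ for large $j$.

{\it Step 4. Flattening at the origin.} Let $\theta$ be any admissible phase. Choose a smooth odd function $s$ with $s(y)=y^{2\ell+1}$ near $0$, $s'>0$ away from $0$, and $s(y)=y$ for $|y|\ge1$. The phase $\theta^\kappa(y)=\theta(\kappa s(y/\kappa))$ is admissible, equals $\theta$ for $|y|\ge\kappa$, and is $O(y^{2\ell+1})$. If $\theta'>0$, then $(\theta^\kappa)'/y^{2\ell}$ is everywhere positive. We have $e^{i\theta^\kappa}-e^{i\theta}=\kappa\,b_\kappa(y/\kappa)$, where the $b_\kappa$, $0<\kappa\le1$, are supported in $[-1,1]$ and bounded in every $C^k$. Hence
\[
\big|(A_{\theta^\kappa}-A_\theta)^{(k)}(x)\big|\le\frac{C_k\kappa^{k+2}}{(1+\kappa|x|)^{k+2}}\le\frac{C_k\kappa^{1/4}}{(1+|x|)^{k+7/4}} .
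\]
Apply Step 3 to $\theta^\kappa$ and let $\kappa\to0$.
\end{proof}

For any admissible $\theta$, the phase $\theta+2\tau y$ has a positive derivative when $\tau$ is large. Consequently,
\begin{equation}\label{shift}
\text{$\theta$ is a limit, in the sense of \eqref{conv}, of phases $\theta_j-2\tau y$ with $\theta_j\in\cP_\ell$.}
\end{equation}

\subsection{Solutions and Distributions}

We use the classical inverse scattering theorem for the Dirac system \eqref{dirac}; see \cite[Part I, Chapters I and II]{FT}. It states that for every real $q\in C_0^\infty(\R)$ there is a Schwartz function $r$, the reflection coefficient, such that $r(-y)=\ov{r(y)}$, $\sup|r|<1$, and \eqref{mar}, \eqref{uF} applied to the transform $A$ of $r$ give $u=q$. In this normalization $e^{ity}(-\wh P,1+\wh Q)^T$ is the Jost solution which equals $e^{ity}(0,1)^T$ for large $t$.

\begin{theo}\label{Tu}
For every real $q\in C^\infty(\R)$ there are polynomial phases $\theta_j$ such that $u_{\theta_j}\to q$ in $C^\infty_\loc(\R)$. For every $\ell$ there are also $\theta_j\in\cP_\ell$ and $\tau_j\in\R$ such that $u_{\theta_j}(\cdot-\tau_j)\to q$ in $C^\infty_\loc(\R)$.
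\end{theo}

\begin{proof}
We may assume that $q$ has compact support. Let $r$ and $A$ be as above, so that $A$ is contractive. Put $\psi=y^3+\Lambda y$ and
\[
\theta^\Lambda=\psi+2\arg(1+re^{-i\psi}).
\]
The second term is an odd Schwartz function, so $\theta^\Lambda$ is admissible. We use a M\"obius identity familiar from approximation by unimodular functions (cf. \cite{Gar}):
\[
e^{i\theta^\Lambda}=\frac{r+e^{i\psi}}{1+\bar re^{i\psi}}=r+\sum_{k\ge1}(1-|r|^2)(-\bar r)^{k-1}e^{iky^3}e^{ik\Lambda y}.
\]
Thus $A_{\theta^\Lambda}(x)=A(x)+\sum_{k\ge1}B_k(x+k\Lambda)$, where the $B_k$ do not depend on $\Lambda$. The function $B_1$ is a dilated Airy function plus a Schwartz function, so it decays rapidly at $+\infty$ with all derivatives. The other $B_k$ are Schwartz functions, and each of their seminorms is $O(k^C\lambda^k)$ for any $\lambda\in(\sup|r|,1)$. Therefore $A_{\theta^\Lambda}\to A$ in $\cA$ as $\Lambda\to+\infty$.

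By Proposition \ref{Papp}, $A$ is a limit of transforms $A_{\theta_j}$ of polynomial phases. By \eqref{shift}, it is also a limit of functions $A_{\theta_j}(\cdot-2\tau_j)$ with $\theta_j\in\cP_\ell$. Lemmas \ref{Lcont} and \ref{LHM} finish the proof.
\end{proof}

\begin{theo}\label{TF}
A probability distribution function $F$ on $\R$ is a weak limit of functions $F_\theta$ with polynomial phases if and only if $\log F:\R\to[-\infty,0]$ is concave.
\end{theo}

\begin{proof}
Each $F_\theta$ is log-concave by Lemma \ref{LHM}, and this property passes to weak limits.

For the converse, let $q\in C_0^\infty$ and let $A$ be as above. By the last proof and Lemma \ref{Lcont}, the determinant $F_q$ of $A$ is a $C^\infty_\loc$ limit of functions $F_{\theta_j}$, and $(\log F_q)''=-q^2$. Since $F_q(+\infty)=1$,
\[
-\log F_q(t)=\int(s-t)_+\,q^2(s)\,ds .
\]
Concentrating $q^2$ near finitely many points, we obtain as pointwise limits all finite sums $\sum\mu_i(x_i-t)_+$ with $\mu_i>0$.

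Now let $-\log F$ be convex, and put $a=\inf\{t:F(t)>0\}\ge-\infty$. Take the maximum of $0$, of the supporting lines of $-\log F$ at the first $j$ points of a dense sequence in $(a,\infty)$, and, if $a$ is finite, of the line $j(a-t)$. This maximum is a sum of the above form. It tends to $-\log F(t)$ for every $t\ne a$.
\end{proof}

\subsection{Correlation Kernels}

We regard point processes on $\R$ as random locally finite counting measures, with convergence in law for the vague topology. This is a separable metrizable space. Locally uniform convergence of continuous kernels implies convergence of the determinantal processes, by Hadamard's inequality in the Fredholm series for the Laplace functional.

Let $\cU$ be the closure of the set of all ensembles \eqref{ens}, with any $n\ge1$ and any $w\ge0$ such that $0<\int(1+y^2)^{n-1}w\,dy<\infty$. It is invariant under affine maps, so it contains every local scaling limit of such ensembles. By Proposition \ref{Pds} below, for a polynomial phase $K_{\theta,t}$ is the kernel of a process $\cX_{\theta,t}\in\cU$.

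\begin{theo}\label{TX}
The translates of the processes $\cX_{\theta,t}$, with $\theta$ a polynomial phase and $t\in\R$, are dense in $\cU$. For every $\ell$, this remains true if $\theta$ is restricted to $\cP_\ell$.
\end{theo}

\begin{proof}
{\it Step 1. A finite ensemble has a phase.} This is an instance of the description of spaces of entire functions as Toeplitz kernels, cf. \cite{MP}. Let $n$ be even and let
\begin{equation}\label{wv}
w(y)=e^{2v(y)}(1+y^2)^{-n},\qquad v\in C_0^\infty(\R)\ \text{ real and even}.
\end{equation}
In the upper half-plane put
\[
g(y)=(y+i)^{-n}\exp\Big(\frac1{\pi i}\int\frac{v(s)\,ds}{s-y}\Big).
\]
On $\R$ the function $g$ is smooth, $|g|^2=w$ and $g(-y)=\ov{g(y)}$. So $r=g/\bar g=e^{i\theta}$, where $\theta$ is odd and bounded, with bounded derivatives. Also $r$ is analytic at infinity and $r(\infty)=1$. Hence $A_\theta$ is smooth away from $0$ and decays rapidly with all derivatives. Expanding $r$ at infinity in powers of $(y-i)^{-1}$, whose transforms are multiples of $x^{k-1}e^{-x}1_{x>0}$, we see that $A_\theta|_{(0,\infty)}$ is smooth up to $0$.

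Take $t=0$, and let $\mathbf H$ be the Hardy space $H^2$ of the upper half-plane. If $\|H_0\|=1$, then $rf_1=\ov{f_2}$ for some nonzero $f_1,f_2\in\mathbf H$. This would give $gf_1=\ov{gf_2}\in\mathbf H\cap\ov{\mathbf H}=\{0\}$. So $\|H_0\|<1$. Equations \eqref{mar} say that both
\[
E=r(1+\wh Q)-\ov{\wh P}\qquad\text{and}\qquad r\ov E=1+\ov{\wh Q}-r\wh P
\]
belong to $1+\mathbf H$. They are bounded and continuous on $\R$. Thus $\Pi=E/g$ and its conjugate $r\ov E/g$ both extend analytically to the upper half-plane, with growth $O(|y|^n)$. So $\Pi$ is a polynomial. It is monic of degree $n$, because $E\to1$ at infinity. Moreover $\Phi=e^{-i\theta/2}E=\pm\sqrt w\,\Pi$.

For a real polynomial $p=\alpha y^{n-1}+\cdots$ of degree at most $n-1$,
\[
\Pi pw=(1+\wh Q)pg-\ov{\wh Ppg},\qquad\text{so}\qquad{\rm p.v.}\!\int\Pi pw\,dy=-i\pi\alpha .
\]
Here we closed the contour in the upper half-plane, where $\wh P,\wh Q=O(1/y)$. Let $\pi_k$, $k<n$, be the monic orthogonal polynomials for $w$, with squared norms $d_k$. It follows that
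\[
\Im\Pi=-\frac{\pi}{d_{n-1}}\,\pi_{n-1},\qquad\Re\Pi=(y-b)\pi_{n-1}-\frac{d_{n-1}}{d_{n-2}}\,\pi_{n-2}
\]
for some real $b$. By the Christoffel--Darboux formula, in which $b$ cancels, $K_{\theta,0}$ is the kernel of the $n$-point ensemble with weight $w$.

{\it Step 2. Admissible approximation.} For $\tau,\eta>0$ the phase $\theta+2\tau y+\eta y^3$ is admissible. Its transform is $(A_\theta*e_\eta)(x+2\tau)$, where $e_\eta(x)=(3\eta)^{-1/3}{\rm Ai}((3\eta)^{-1/3}x)$. Split $A_\theta$ into a Schwartz function and a distribution supported in $[-\tau,\tau]$. As $\eta\to0$, the first part convolved with $e_\eta$ tends to itself in the Schwartz space. The second part convolved with $e_\eta$ tends to $0$ on $[2\tau,\infty)$, with all derivatives and polynomial weights, because $e_\eta$ does so on $[\tau/2,\infty)$.

Letting $\eta\to0$ and then $\tau\to0$, we obtain convergence of the transforms to $A_\theta$ in the seminorms \eqref{semi} with $x_0=0$. By \eqref{shift} and Lemma \ref{Lcont}, $\Phi$ is a $C^1_\loc(\R\setminus0)$ limit of the functions \eqref{kernel} for phases in $\cP_\ell$ and suitable $t$. So the restriction to $(0,\infty)$ of the ensemble \eqref{wv} is a limit of restrictions of processes $\cX_{\theta_j,t_j'}$ with $\theta_j\in\cP_\ell$.

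{\it Step 3. Arbitrary weights.} An ensemble depends continuously on $w\in L^1((1+y^2)^{n-1}dy)$, and it does not change when $w$ is multiplied by a constant. The positive multiples of \eqref{wv} are dense among the even weights. So the conclusion of Step 2 holds for every even weight and every even $n$.

Finally, consider any $n$ and any weight $w_0$, which we may take compactly supported. Form the $2n$-point ensemble with the even weight $w_0(y-L)+w_0(-y-L)$. On configurations with $k$ points on the right, the part of the squared Vandermonde product that couples the two sides is $(2L)^{2k(2n-k)}(1+o(1))$ as $L\to\infty$. The exponent has a strict maximum at $k=n$. So the points in $(0,\infty)$, translated by $-L$, converge to the $n$-point ensemble with weight $w_0$. Since $(-L,\infty)$ exhausts $\R$, the theorem follows.
\end{proof}

\section{Critical Behavior at a Zero of Infinite Order}

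Let $\cH$ be the set of all $h\in C^\infty(\R)$ such that
\[
h\ge0,\qquad h^{(k)}(c)=0\ \text{ for all }k\ge0,\qquad h=1\ \text{ for }|x|\ge3,\qquad\int_{-2}^2\rho=1 .
\]
With the $C^\infty$ topology, $\cH$ is a nonempty complete metrizable space. Each $h\in\cH$ defines by \eqref{hV} a smooth potential $V$ of quadratic growth, which does not depend on $N$.

\begin{theo}\label{Tflat}
There is a dense $G_\de$ set of $h\in\cH$ for which $h>0$ on $\R\setminus\{c\}$ and the following hold.

{\rm(a)} For every continuous $u:\R\to\R$ there is a sequence of integers $N\to\infty$, with real numbers $\de\to0^+$, $n_0$ and $\om$, such that
\[
\de^{-1}+|n_0-N|=N^{o(1)}
\]
and the recurrence coefficients for $e^{-NV}$ satisfy \eqref{ansatz} uniformly for bounded $t$.

{\rm(b)} For every $\cX\in\cU$ there is a sequence of integers $N,n\to\infty$, with $\de\to0^+$ and $x_0\to c$, such that $\de^{-1}+|n-N|=N^{o(1)}$ and the points $(\lambda_i-x_0)/(2\de)$ of the ensemble \eqref{ens} converge to $\cX$.
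\end{theo}

\begin{proof}
Let $q$ be a polynomial with rational coefficients and let $j\ge1$. Denote by $O(q,j)$ the set of $h\in\cH$ with the following property. There are $N\ge j$, $0<\de<1/j$, $n_0$ and $\om$, with $\de^{-1}+|n_0-N|<N^{1/j}$, such that both errors in \eqref{ansatz} for $u=q$ are less than $\de/j$ in absolute value for all $n\ge1$ with $|t|\le j$.

For $\cX$ in a countable dense subset of $\cU$, define $O(\cX,j)$ similarly. We require $N\ge j$, $0<\de<1/j$, $\de^{-1}+|n-N|<N^{1/j}$ and $|x_0-c|<1/j$, and that the rescaled ensemble be at distance less than $1/j$ from $\cX$.

For fixed $N$ and $n$, the recurrence coefficients and the ensemble depend continuously on $h$ in the $C^1$ norm, by \eqref{hV} and dominated convergence. So these sets are open. We show that they are dense.

Fix $h_0\in\cH$ and $k\ge1$, and take $\ell\ge\max(j,k)$. For $O(q,j)$, use Theorem \ref{Tu} to choose $\theta\in\cP_\ell$ and $\tau$ with $|u_\theta(t-\tau)-q(t)|<1/(4j)$ for $|t|\le j$. For $O(\cX,j)$, use Theorem \ref{TX} to choose $\theta\in\cP_\ell$, $t$ and $L$ such that $\cX_{\theta,t}$, translated by $-L$, is within $1/(2j)$ of $\cX$. In both cases $\theta$ has degree $2m+1$ with $m\ge\ell$.

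Since $h_0$ vanishes to infinite order at $c$, the function $h_0/(x-c)^{2m}$ is smooth and nonnegative. Hence there is a polynomial $G$, positive on $[-3,3]$, such that $2t_m((x-c)/2)^{2m}G(x)$ defines a density of mass one and is as close to $h_0$ in $C^k[-3,3]$ as we wish. Take $\chi\in C_0^\infty(-3,3)$ with $0\le\chi\le1$ and $\chi=1$ on $[-5/2,5/2]$. With $\de$ given by \eqref{delta} below, put
\[
h_N(x)=\chi(x)\,\mu_N\,\de^{2m}\,\theta'\Big(\frac{x-c}{2\de}\Big)G(x)+(1-\chi(x))h_0(x),
\]
where $\mu_N\to1$ normalizes the mass. For large $N$ this function is nonnegative and $C^k$-close to $h_0$.

By Proposition \ref{Pds}, for large $N$ the function $h_N$ satisfies the strict inequalities that define our set. In the first case take $n_0=N-s_1\tau/\de$. In the second take $n=N+\lfloor s_1t/\de\rfloor$ and $x_0=c+2\de L$. The quantities to be bounded by $N^{1/j}$ are $O(N^{1/(2m+1)})$.

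Fix such an $N$. Multiply $h_N$ by $1-\chi((x-c)/\kappa)$, and adjust $\mu_N$ to restore the mass. For small $\kappa$ the result lies in $\cH$. As $\kappa\to0$ it tends to $h_N$ in $C^k$, because $h_N$ has a zero of order at least $2\ell>k$ at $c$. So for small $\kappa$ it still satisfies the strict inequalities. This proves density.

The sets $\{h\in\cH:h(x)>0\text{ for }|x-c|\ge1/j\}$ are also open. They are dense, since $\cH$ is convex and contains a function that is positive away from $c$. By Baire's theorem, all these countably many sets intersect in a dense $G_\de$ set. For $h$ in it, (a) follows by taking polynomials $q_j\to u$ locally uniformly and using $h\in O(q_j,j)$. Statement (b) follows in the same way.
\end{proof}

\section{Conclusion}

We have determined the closure of the Painlev\'e II hierarchy, with free order and coefficients, in three senses.
\begin{itemize}
\item Its Hastings--McLeod solutions approximate all smooth functions on compact intervals.
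\item Its Tracy--Widom distributions approximate exactly the log-concave distribution functions.
\item Its point processes, after translation, approximate exactly the limits of unitary ensembles.
\end{itemize}
The restrictions that \eqref{hier} places on a double scaling limit therefore depend on a bound for $m$. At a generic zero of infinite order, the oscillating form \eqref{ansatz} occurs along subsequences with every continuous amplitude.

\section{Appendix. The Double Scaling Limit for Finite Order}

Let $\theta$ be a polynomial phase \eqref{phase}, and let $G$ be a polynomial that is positive on $[-3,3]$. Define $\de$ by
\begin{equation}\label{delta}
4s_1G(c)N\de^{2m+1}=1 .
\end{equation}
Let $h_N$ be smooth functions, with densities $\rho_N$ of mass one, such that
\begin{equation}\label{hN}
h_N(x)=\mu_N\,\de^{2m}\,\theta'\Big(\frac{x-c}{2\de}\Big)G(x)\quad\text{for }|x|\le\tfrac52,\qquad\mu_N\to1 .
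\end{equation}
Assume that $h_N\ge0$ for $|x|\ge2$, and that for $|x|\ge3$ it is a polynomial bounded below by a positive constant independent of $N$. Let $V=V_N$ be given by \eqref{hV}. For every $\theta$ and large $N$, one may for example use \eqref{hN} on all of $\R$ with a suitable constant $G$. Then $V_N$ is a polynomial.

\begin{prop}\label{Pds}
As $N\to\infty$, \eqref{ansatz} holds with $u=u_\theta$, $n_0=N$ and $\om=\pi+2\pi N(\int_c^2\rho_N-\eps)$. The kernel $K_{n,N}$ of the ensemble \eqref{ens} satisfies
\[
2\de\,K_{n,N}(c+2\de y_1,c+2\de y_2)=K_{\theta,t}(y_1,y_2)+o(1).
\]
Both statements are uniform for bounded $t$, $y_1$, $y_2$.
\end{prop}

\begin{proof}
{\it The one-cut measure.} Put $T=n/N=1+O(\de^{2m})$. On $[-5/2,5/2]$, $V$ is a polynomial whose coefficients converge, and $h_N(\pm2)$ have positive limits. So the one-cut equations for the end-points are nondegenerate. As in \cite{CK}, we use their solution even if the density is negative near $c$. The implicit function theorem gives end-points $a=-2+O(T-1)$, $b=2+O(T-1)$ and a signed density of mass $T$,
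\[
\rho_T(x)=\frac{h(x;T)}{2\pi}\sqrt{(b-x)(x-a)},\qquad2\int_a^b\frac{\rho_T(s)\,ds}{z-s}=V'(z)-h(z;T)\sqrt{(z-a)(z-b)},
\]
where $h(\cdot;T)$ is a polynomial. These are analytic in $T$, uniformly in $N$, and $\rho_T=\rho_N$ at $T=1$. The $T$-derivative of the right-hand side is a polynomial divided by $\sqrt{(z-a)(z-b)}$, and it behaves as $2/z$ at infinity. Hence, as in the Appendix of \cite{BE},
\begin{equation}\label{dT}
\partial_T\rho_T(x)=\frac1{\pi\sqrt{(b-x)(x-a)}} .
\end{equation}
Put $g(z)=N\int\log(z-s)\rho_T(s)ds$ and $\xi=NV-2g+l$, with the constant $l$ chosen so that $\xi(b)=0$. On $(a,b)$ we have $\xi_\pm(x)=\mp2\pi iN\int_x^b\rho_T$.

Let $\Delta$ be a small fixed disc centered at $c$, and write $z=c+2\de y$. The continuation of $\xi$ from the upper half of $\Delta$ to $\Delta$ has the form $i\vartheta+i\Theta_N(y)$, with $\vartheta$ real and $\Theta_N(0)=0$. Since $N(T-1)^2\to0$, equations \eqref{delta}--\eqref{dT} give
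\begin{equation}\label{vartheta}
\pi-\vartheta=2n\pi\eps+\om+o(1),\qquad\Theta_N'(y)=\theta'(y)G_1(z)+2tG_2(z).
\end{equation}
Here $G_1,G_2$ are analytic and uniformly bounded near $c$, are real on $\R$, and tend to $1$ at $z=c$. Shrink $\Delta$ so that $|G_1-1|\le1/2$ in it. Then $\Theta_N-\Theta\to0$ locally uniformly, and integration along vertical segments gives
\begin{equation}\label{decay}
\pm\Im\Theta_N(y)\ge c_0|y|^{2m}-C\qquad(y\in\Gamma_\pm,\ z\in\Delta).
\end{equation}

{\it Steepest descent.} Let $Y$ be the matrix of orthogonal polynomials of \cite{FIK}. It satisfies $Y_+=Y_-(I+e^{-NV}E_{12})$ on $\R$ and $Y=(I+O(1/z))z^{n\sigma_3}$ at infinity. Fix small discs around $\pm2$, and open a lens around $(a,b)$ whose lips lie on $\Im z=\pm2\de$ inside $\Delta$. On the part of $(a,b)$ outside the three discs, $\rho_T$ has a positive lower bound. So the lips can be taken uniformly Lipschitz, with $\Re\xi\le-c_0N\de$ outside the discs.

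Let $S$ be $e^{-l\sigma_3/2}Ye^{-(g-l/2)\sigma_3}$, multiplied on the right by $I\mp e^\xi E_{21}$ in the upper and lower halves of the lens. Its jump is $I+e^\xi E_{21}$ on the lips and $E_{12}-E_{21}$ on $(a,b)$. On the rest of $\R$ outside the discs it is $I+O(e^{-c_0Nx^2})$, by the assumptions on $h_N$. If $S=I+S_1/z+S_2/z^2+\cdots$, the standard formulas \cite{DKMVZ} read
\begin{equation}\label{gb}
\gamma_n^2=(S_1)_{12}(S_1)_{21},\qquad\beta_n=\frac{(S_2)_{12}}{(S_1)_{12}}-(S_1)_{22}.
\end{equation}

Outside the discs we use the parametrix
\[
W=\begin{pmatrix}w_1&w_2\\-w_2&w_1\end{pmatrix},\qquad w_1=\frac{\nu+\nu^{-1}}2,\quad w_2=\frac{\nu-\nu^{-1}}{2i},\quad\nu=\Big(\frac{z-b}{z-a}\Big)^{1/4}.
\]
Near $\pm2$ we use the Airy parametrices of \cite{DKMVZ}. They have the jumps of $S$ and equal $(I+O(1/N))W$ on the boundary circles. In $\Delta$ we use
\[
EM(y)E^{-1}W(z),\qquad E=W_+(c)e^{-i\vartheta\sigma_3/2},
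\]
with $M$ from Lemma \ref{LHM}. Let $Z$ be $S$ times the inverse of the parametrix, and let $J$ be the jump of $Z$.

Denote by $\wt W$ the continuation of $W$ from the upper half of $\Delta$. In $\Delta$, the matrix $SW^{-1}$ has no jump on $\R$. Its jumps on the upper and lower lips are
\[
\wt W(I+e^{i\vartheta+i\Theta_N}E_{21})\wt W^{-1}\qquad\text{and}\qquad\wt W(I-e^{-i\vartheta-i\Theta_N}E_{12})\wt W^{-1}.
\]
Compare these with \eqref{Mjump}. By \eqref{decay} and the boundedness of $M^{\pm1}$, we get $|J-I|=o(1)e^{-|y|}$ uniformly on the lips in $\Delta$. On $\partial\Delta$, oriented clockwise,
\[
J=I+\frac{2\de B}{z-c}+O(\de^2),\qquad B=EM_1E^{-1}.
\]
Thus $\|J-I\|_\infty=o(1)$ and $\|(1+|z|)(J-I)\|_2^2=o(\de)$. The $L^1$ norm of $(1+|z|)(J-I)$ off $\partial\Delta$ is also $o(\de)$.

The Cauchy operators of our contours are uniformly bounded on $L^2$, so $\|Z_--I\|_2=O(\|J-I\|_2)$. In the formula $Z=I+\frac1{2\pi i}\int Z_-(J-I)(s-z)^{-1}ds$, only the residue on $\partial\Delta$ contributes at order $\de$ to the expansion at infinity:
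\begin{equation}\label{Z12}
Z_1=2\de B+o(\de),\qquad Z_2=2\de cB+o(\de).
\end{equation}
The same formula shows that $Z\to I$ for bounded $y$ with $|\Im y|\le1/2$, since such points are at distance at least $\de$ from the lips.

{\it Recurrence coefficients.} We have $W=I+W_1/z+W_2/z^2+\cdots$, where $W_1=i(E_{12}-E_{21})+o(\de)$ and $(W_2)_{12}=o(\de)$. Since $S=ZW$ near infinity, \eqref{gb} and \eqref{Z12} give
\[
\gamma_n=1+\de\,i(B_{21}-B_{12})+o(\de),\qquad\beta_n=2\de\,(2B_{11}-icB_{12})+o(\de).
\]
At $z=c+i0$, up to $o(1)$,
\[
w_1^2=-\frac{ie^{i\pi\eps}}{2s_1},\qquad w_2^2=\frac{ie^{-i\pi\eps}}{2s_1},\qquad w_1w_2=\frac1{2s_1}.
\]
For $B=W_+(c)XW_+(c)^{-1}$ with $X=\sigma_3$, $E_{12}$, $E_{21}$, the pair $\big(i(B_{21}-B_{12}),\,2B_{11}-icB_{12}\big)$ therefore tends to
\[
(0,0),\qquad(-i,-ie^{i\pi\eps}),\qquad(i,ie^{-i\pi\eps}),
\]
respectively. By \eqref{M1}, our $B$ corresponds to $X=-iQ(0)\sigma_3-\frac{iu}2e^{-i\vartheta}E_{12}+\frac{iu}2e^{i\vartheta}E_{21}$. The pair is then $(-u\cos\vartheta,\,-u\cos(\vartheta-\pi\eps))+o(1)$. With \eqref{vartheta}, this is \eqref{ansatz}.

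{\it The kernel.} Let $v=e^{-l\sigma_3/2}Y\binom10e^{-NV/2}$, which is analytic in $\Delta$. The Christoffel--Darboux formula is
\[
K_{n,N}(x_1,x_2)=\frac{\det\big(v(x_2),v(x_1)\big)}{2\pi i(x_1-x_2)} .
\]
Undoing the transformations, we find for bounded $y$ with $|\Im y|\le1/2$ that
\[
E^{-1}v=E^{-1}ZEME^{-1}\wt We^{-i(\vartheta+\Theta_N)\sigma_3/2}\tbinom11=\Psi\tbinom11+o(1).
\]
By Cauchy's estimates, the same holds for the $y$-derivatives on $\R$. Since $\det E=1$ and $\Psi\binom11=\binom{\ov\Phi}\Phi$ for real $y$, we obtain the kernel \eqref{kernel}.
\end{proof}

\end{document}
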